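\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand\cA{\mathcal A}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\cK{\mathcal K}
\newcommand\cP{\mathcal P}
\newcommand\cS{\mathcal S}
\newcommand\cV{\mathcal V}
\newcommand\fM{\mathfrak M}
\newcommand\bbr{\mathbb R}
\newcommand\bbc{\mathbb C}
\newcommand\bbn{\mathbb N}
\newcommand\bbf{\mathbb F}
\newcommand\bbg{\mathbb G}
\newcommand\E{\mathbf E}
\newcommand\1{\mathbf 1}
\newcommand\Var{\mathrm{Var}_T\,}
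\newcommand\eps{\varepsilon}

\title{Well-posedness in behavioral singular control:\\
a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Sidorenko's existence theorem for singular control problems
with a law-dependent goal. Its controls are adapted to a process $Y$ with
independent increments and to one independent uniform variable. We show
that the theorem is false as stated, already for a storage problem with
Brownian noise and an expected cost. It becomes true for every $Y$ when
its tightness and semicontinuity hypotheses, and its conclusion, refer to
weak controls: those whose past, jointly with the past of $Y$, is
independent of the future increments of $Y$. We prove this version in half
a page, using neither the Skorokhod representation nor stable convergence.
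We also determine when the original statement is valid. For a given $Y$,
it holds for all problem data if and only if, after every time $t$ before
the horizon, the path of increments of $Y$ over some interval $[t,u]$ has
a law with an atom.
\end{abstract}

\noindent\textbf{Keywords:} Singular stochastic control, Randomized
strategies, Weak controls, Meyer--Zheng topology, Tsirelson's equation

\smallskip
\noindent\textbf{MSC Classification:} 49J55, 60B10, 60G51, 93E20

\section{Introduction}

Controls of finite variation describe the consumption of fuel \cite{BSW},
the adjustment of an inventory \cite{HT} and trading under proportional
costs \cite{DN}. When such a problem is not convex, an optimizer is
usually sought through compactness of laws. This route was taken in
\cite{HS} and \cite{LZ}, and the topology of Meyer and Zheng \cite{MZ} is
well suited to it.

The preferences of cumulative prospect theory (CPT) \cite{TK} lead to
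goals that are nonlinear in the law, and randomization may then benefit
the agent \cite{CaR}. Chau and R\'asonyi \cite{ChR} model it by adding an
independent uniform variable $\xi$ to the filtration of a process $Y$ with
independent increments. Sidorenko \cite{S} builds an abstract framework on
this model. Theorem~6 of \cite{S} asserts that, under closed constraints
and tightness of the total variations, the laws of admissible controls
form a compact set. The main result, Theorem~7, asserts that every upper
semicontinuous goal then attains its supremum.

Our aim is a simple proof of that result. It cannot be proved in its
stated generality, because both assertions are false. We establish the
following instead.
\begin{enumerate}
\item Both assertions hold for every $Y$ if controls are understood in the
weak sense of Definition~\ref{def:control}, in the hypotheses as well as
in the conclusions (Theorems~\ref{th:compact} and~\ref{th:main}). The
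optimizer is still a Borel function of $(Y,\xi)$ on the given probability
space. Under a pure fuel constraint, no smaller enlargement of the set of
laws is compact (Proposition~\ref{prop:dense}).
\item For a given $Y$, the original assertions hold for all data if and
only if $Y$ satisfies the atom condition (A) of Section~\ref{sec:general}
(Theorem~\ref{th:iff}). Compound Poisson processes satisfy it, and
Brownian motion does not.
\item The counterexample lies within the storage model of \cite{S}, so it
also refutes Theorems~25 and~26 there. We do not decide whether the
portfolio theorems of \cite{S} hold as stated.
\end{enumerate}

Weak controls are not new. They correspond to the compatible solutions of
\cite{Ku} and to the causal couplings of \cite{La}, and a related class
appears in Section~5 of \cite{ChR}. The outline of our compactness proof
is that of \cite{ChR,S}: take a limit law, realize it by means of $\xi$,
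and carry independence to the limit. The simplification is that, for
\emph{every} $t$, the strict past and the future increments are generated
by two \emph{continuous} maps of the paths. Non-anticipation is then a
closed condition directly by the definition of weak convergence. We need
neither the Skorokhod representation nor the measurability lemma of
\cite{ChR,S}, and there are no exceptional times to remove. The closedness
proofs for causal couplings in \cite{BL} and \cite[Proposition~3.2]{JL}
cover more general noises, but rely on an extension of weak convergence to
discontinuous test functions (stable convergence). We do not need that
either.

The obstruction behind the counterexample is Tsirelson's \cite{Ts}, in the
discrete form studied in \cite{Yo,YY}. Beiglb\"ock and Lacker \cite{BL}
have already used an equation without strong solutions to show that, in
continuous time, an extreme causal coupling need not be adapted. A planar
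equation of Tsirelson's type arising from a control problem is treated in
\cite{CoR}. We encode the obstruction in a fuel constraint, using the
familiar loss of a sign when a planar path is squared. The positive half
of Theorem~\ref{th:iff} is a continuous-time relative of Kuhn's theorem on
behavioral and mixed strategies \cite{Kuhn}; see \cite{BL} for discrete
time.

Section~\ref{sec:general} contains the setting and the statements, and
Section~\ref{sec:storage} the counterexample. The remaining proofs are in
Section~\ref{sec:proofs}, with auxiliary lemmas in the Appendix. For the
corrected theorem alone, it suffices to read Section~\ref{sec:general} up
to Theorem~\ref{th:main}, Section~\ref{sec:short}, and the two standard
Lemmas~\ref{lem:paths} and~\ref{lem:transfer}.

\section{General setting}\label{sec:general}

Fix $T>0$. A complete probability space $(\Omega,\cF,P)$ carries a
c\`adl\`ag $\bbr^m$-valued process $Y$ with independent increments, and a
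variable $\xi$ that is uniform on $[0,1]$ and independent of $Y$. Let
$\bbf=(\cF_t)$ be the completed filtration of $Y$, and let $\bbg=(\cG_t)$
with $\cG_t=\cF_t\vee\sigma(\xi)$. Both satisfy the usual conditions. We
write $y^t=y(\cdot\wedge t)$ for a stopped path, $\sim$ for equality in
law, and $\cF_{t,u}=\sigma(Y_s-Y_t:\ t\le s\le u)$. Since $Y$ is
right-continuous,
\begin{equation}\label{eq:rc}
\text{the algebra }\textstyle\bigcup_{s\in(t,u]}\cF_{s,u}
\text{ generates }\cF_{t,u}\qquad(t<u).
\end{equation}

Let $\cD_m$ be the space of c\`adl\`ag paths $[0,T]\to\bbr^m$ with the
Skorokhod $J_1$ topology. Let $\cV$ consist of the c\`adl\`ag paths
$b:[0,T]\to\bbr^d$ with $\Var b<\infty$. Here $\Var b$ is the sum of the
total variations of the coordinates, with the convention $b(0-)=0$. We
equip $\cV$ with the Meyer--Zheng metric
\[
d_{MZ}(b,b')=\int_0^T 1\wedge|b(t)-b'(t)|\,dt+1\wedge|b(T)-b'(T)|.
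\]

The data of the problem are the dimension $d$, a separable metric space
$\cE$, a Borel map $\phi:\cD_m\to\cE$, constraints
$\Phi=(\Phi_j)_{j\in\bbn}:\cS\to\bbr^\bbn$ on
$\cS:=\cD_m\times\cE\times\cV$, and a goal
$J:\cP(\cS)\to[-\infty,\infty]$. The space $\cP(\cS)$ of Borel probability
measures carries the weak topology, which is metrizable.

\begin{definition}\label{def:control}
A process $B$ with paths in $\cV$ is an \emph{adapted control} if it is
$\bbg$-adapted. It is a \emph{weak control} if $(Y^t,B^t)$ is independent
of $\cF_{t,T}$ for every $t\in[0,T]$. A control of either kind is
\emph{admissible} if $\Phi_j(Y,\phi(Y),B)\ge0$ a.s.\ for all $j$.
\end{definition}

The controls of \cite{S} are the adapted ones. They are weak controls,
because $\cG_t$ is independent of $\cF_{t,T}$. Let $\cA\subset\cA^w$ be
the sets of admissible adapted and admissible weak controls. Denote by
$\mu_B$ the law of $(Y,\phi(Y),B)$, and put
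\[
\fM=\{\mu_B:\ B\in\cA\},\qquad \fM^w=\{\mu_B:\ B\in\cA^w\}.
\]
We state the hypotheses for a class $\cK\in\{\cA,\cA^w\}$. For $\cK=\cA$
they are Assumptions~3--5 of \cite{S}.

\begin{assumption}\label{A:J}
The restriction of $J$ to $\{\mu_B:\ B\in\cK\}$ is upper semicontinuous.
\end{assumption}

\begin{assumption}\label{A:Phi}
Every $\Phi_j$ is upper semicontinuous.
\end{assumption}

\begin{assumption}\label{A:tight}
The laws of $\Var B$, $B\in\cK$, form a tight family.
\end{assumption}

We begin with compactness, which is proved in Section~\ref{sec:short}.

\begin{theorem}\label{th:compact}
Let Assumption~\ref{A:Phi} hold. If $B^n\in\cA^w$ and $(\Var B^n)_n$ is
tight, then a subsequence of $(\mu_{B^n})$ converges to $\mu_B$ for some
$B\in\cA^w$ that is a Borel function of $(Y,\xi)$.

In particular, if Assumption~\ref{A:tight} holds for $\cA^w$, then $\fM^w$
is compact. If it holds for $\cA$, then the closure $\overline\fM$ is a
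compact subset of $\fM^w$.
\end{theorem}

The corrected existence theorem follows at once.

\begin{theorem}\label{th:main}
$(i)$ If $\cA^w\ne\varnothing$ and Assumptions~\ref{A:J}--\ref{A:tight}
hold for $\cA^w$, then some $B^\dagger\in\cA^w$ satisfies
\[
J(\mu_{B^\dagger})=\sup_{B\in\cA^w}J(\mu_B).
\]
$(ii)$ If $\cA\ne\varnothing$, Assumptions~\ref{A:Phi} and~\ref{A:tight}
hold for $\cA$, and $J$ is upper semicontinuous on $\overline\fM$, then
some $B^\dagger\in\cA^w$ satisfies
$J(\mu_{B^\dagger})\ge\sup_{B\in\cA}J(\mu_B)$.

In both cases $B^\dagger$ can be taken to be a Borel function of
$(Y,\xi)$.
\end{theorem}

\begin{proof}
Choose $B^n$ in $\cA^w$, respectively in $\cA$, such that $J(\mu_{B^n})$
tends to the supremum in $[-\infty,\infty]$. By Theorem~\ref{th:compact},
$\mu_{B^n}\to\mu_{B^\dagger}$ along a subsequence, with
$B^\dagger\in\cA^w$ of the required form. Upper semicontinuity gives
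$J(\mu_{B^\dagger})\ge\lim_nJ(\mu_{B^n})$.
\end{proof}

Whether adapted controls suffice depends on the following property of the
noise.
\begin{itemize}
\item[(A)] For every $t\in[0,T)$ there is $u\in(t,T]$ such that
$(Y_s-Y_t)_{s\in[t,u]}$ equals some deterministic path with positive
probability.
\end{itemize}
It holds for compound Poisson processes with drift and for random walks
with finitely many steps. It fails for Brownian motion.

\begin{theorem}\label{th:iff}
$(i)$ Let $Y$ satisfy {\rm(A)}. For every weak control $B$ there is an
adapted control $\hat B$ with $(Y,\hat B)\sim(Y,B)$. Hence $\fM=\fM^w$,
and Theorems~6 and~7 of \cite{S} hold as stated. That is, $\fM$ is compact
under Assumptions~\ref{A:Phi} and~\ref{A:tight} for $\cA$; if also
$\cA\neq\varnothing$ and Assumption~\ref{A:J} holds for $\cA$, then $J$
attains its supremum on $\fM$.

$(ii)$ Let $Y$ violate {\rm(A)}. Then there are data with $d=2$ and
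$\cA\ne\varnothing$, satisfying Assumptions~\ref{A:J}--\ref{A:tight} for
both classes, such that $\fM$ is not compact and $J$ does not attain its
supremum on $\fM$.
\end{theorem}

Finally, under a fuel constraint the weak controls add only limit laws.
This is a variant of the density theorems of \cite{BL}.

\begin{proposition}\label{prop:dense}
If admissibility means $\Var B\le K$ a.s.\ for a constant $K\geq0$, then
$\fM^w=\overline\fM$.
\end{proposition}

\section{A storage management problem without an adapted solution}
\label{sec:storage}

In this section (A) fails at some $t_*<T$. We construct a problem whose
optimal controls must solve Tsirelson's equation.

First choose times $T>t_0>t_1>\dots\downarrow t_*$ and random signs
$\eps_k\in\{-1,1\}$ such that
\begin{equation}\label{eq:signs}
\eps_k\text{ is }\cF_{t_{k+1},t_k}\text{-measurable},\qquad
|\E\eps_k|\le1/2 .
\end{equation}
For a real Brownian motion, take $t_*=0$, $t_k=2^{-k-1}T$ and the signs of
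the increments. In general, take any $t_0\in(t_*,T)$ and suppose that
$t_k$ has been chosen. The path of increments on $[t_*,t_k]$ has an
atomless law, so $\cF_{t_*,t_k}$ contains an event of probability $1/2$.
By \eqref{eq:rc}, for some $t_{k+1}\in(t_*,(t_*+t_k)/2)$ there is an event
in $\cF_{t_{k+1},t_k}$ with probability in $[1/4,3/4]$. Let $\eps_k=1$
exactly on this event.

\begin{example}[Tracking a square root]\label{ex:root}
Identify $\bbr^2$ with $\bbc$ and put $a_k=(i/2)^k$. For $k\ge1$, let
$z_k$ be the affine function on $[t_k,t_{k-1}]$ with
\[
z_k(t_k)=a_k,\qquad z_k(t_{k-1})=\eps_ka_{k-1}.
\]
Set $X=z_k^2$ on $[t_k,t_{k-1}]$, $X=0$ on $[0,t_*]$ and $X=1$ on
$[t_0,T]$. Then $X$ is continuous. It is $\bbf$-adapted because $\eps_k$
is known at time $t_k$. The problem is to minimize
\[
C(B):=\E\int_0^T1\wedge|B_t^2-X_t|\,dt
\qquad\text{subject to}\qquad\Var B\le3\ \text{ a.s.},
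\]
where $B_t^2$ is the complex square.
\end{example}

To place the example in Section~\ref{sec:general}, take
$\cE=C([0,T],\bbc)$, $\phi(Y)=X$, $\Phi_j(y,x,b)=3-\Var b$, and let
$J(\mu)$ be the $\mu$-integral of the bounded continuous function
$-\int_0^T1\wedge|b(t)^2-x(t)|\,dt$. Then $J$ is continuous, $\Phi_j$ is
upper semicontinuous by Lemma~\ref{lem:paths}, the variations are bounded,
and $0\in\cA$. So Assumptions~\ref{A:J}--\ref{A:tight} hold for both
classes.

\begin{theorem}\label{th:counter}
In Example~\ref{ex:root}, $\inf_{B\in\cA}C(B)=0$, but $C(B)>0$ for every
$B\in\cA$.
\end{theorem}

\begin{proof}
\emph{The infimum.} Let $B^n$ vanish before $t_n$, equal
$\eps_{k+1}\cdots\eps_nz_k$ on $[t_k,t_{k-1}]$ for $1\le k\le n$, and stay
constant after $t_0$. This process is adapted, and its only jump is at
$t_n$. Since $a_k$ and $a_{k-1}$ lie on different coordinate axes,
\[
\Var B^n=2^{-n}+\sum_{k=1}^n3\cdot2^{-k}<3 .
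\]
Its square is $X$ on $[t_n,T]$ and on $[0,t_*]$, so
$C(B^n)\le t_n-t_*\to0$.

\emph{An equation for an optimizer.} Suppose that $B\in\cA$ and $C(B)=0$.
By right-continuity, a.s.\ $B_t^2=X_t$ for all $t<T$. Thus
$B_{t_k}=\eta_ka_k$ with a $\cG_{t_k}$-measurable sign $\eta_k$. The
variation of $B$ over $[t_k,t_{k-1}]$ is therefore at least
$3\cdot2^{-k}$. These bounds add up to $3$, so each is attained, and both
coordinates of $B$ are monotone on each interval $[t_k,t_{k-1}]$. At the
midpoint of this interval, $B=\theta(a_k+\eps_ka_{k-1})/2$ for some sign
$\theta$. Monotonicity of the coordinate along $a_k$ gives
$\theta=\eta_k$, and that of the other coordinate gives
$\theta\eps_k=\eta_{k-1}$. Hence
\begin{equation}\label{eq:tsirelson}
\eta_{k-1}=\eps_k\eta_k,\qquad k\ge1 .
\end{equation}

\emph{The contradiction.} This step is Tsirelson's argument. Let
$1\le n\le N$. By \eqref{eq:tsirelson},
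\[
\eta_0=(\eps_n\cdots\eps_N)\cdot
(\eps_1\cdots\eps_{n-1}\,\eps_{N+1}\eta_{N+1}).
\]
The second factor is measurable with respect to
$\cG_{t_{N+1}}\vee\cF_{t_n,T}$. The first is independent of this
$\sigma$-algebra, and by \eqref{eq:signs} its mean is at most
$2^{-(N-n+1)}$ in modulus. Conditioning further on
$\cH_n:=\cG_{t_*}\vee\cF_{t_n,T}$ and letting $N\to\infty$, we obtain
$\E[\eta_0\,|\,\cH_n]=0$. By \eqref{eq:rc}, the $\cH_n$ increase to
$\cG_T$. Martingale convergence gives $\eta_0=0$, although $|\eta_0|=1$.
\end{proof}

The example belongs to the storage model of \cite[Section~4]{S}. Take the
demand $(X,0)\in\bbc^2=\bbr^4$, the state $(X,L^+-L^-)$, the capacity
$K=3$, the running cost $g(t,x,b)=1\wedge|b^2-x|$, and no other costs. By
the Jordan decomposition, $L^+-L^-$ ranges over $\cA$. This refutes
Theorem~25 of \cite{S}. With zero benchmark, and with the identity as both
the loss utility and the loss distortion, the CPT functional equals $-C$.
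Thus Theorem~26 of \cite{S} fails too.

\begin{remark}
An optimal weak control is explicit. Let $\eta_0$ be a fair sign
determined by $\xi$, and put $\eta_k=\eta_0\eps_1\cdots\eps_k$. Let
$B=\eta_kz_k$ on $[t_k,t_{k-1}]$, $B=0$ on $[0,t_*]$ and $B=\eta_0$ on
$[t_0,T]$. Then $\Var B=3$ and $C(B)=0$. Each $\eta_k$ is independent of
$Y$. For $t>t_*$, the path $B^t$ is a function of $(\eta_k,Y^t)$, where
$k$ is the least index with $t_k\le t$. So $B$ is a weak control.

This locates the gap in \cite[Section~5.1]{S}. There a function $B_t$ of
$(Y,\xi)$ is declared $\cG_t$-measurable because it is independent of
$\cF_{t,T}$. The inference requires the \emph{triple} $(B_t,Y^t,\xi)$ to
be independent of $\cF_{t,T}$. Here, however, $B_{t_k}$ and $(Y^{t_k},\xi)$
together reveal the future quantity $\eps_1\cdots\eps_{k-1}$. The same
inference occurs in the proof of Theorem~4.5 in the arXiv version of
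\cite{ChR}. That theorem concerns another model, and our example does not
decide it.
\end{remark}

\section{Proofs}\label{sec:proofs}

For a c\`adl\`ag path $f$ and $t\in[0,T]$, write $c_tf=f\1_{[0,t)}$.

\subsection{Proof of Theorem~\ref{th:compact}}\label{sec:short}

\emph{The limit.} By Lusin's theorem, $\phi$ is continuous on compact sets
that carry almost all of the law of $Y$, so the law of $(Y,\phi(Y))$ is
tight. The laws of $B^n$ are tight by Lemma~\ref{lem:paths}. By
Prokhorov's theorem, $\mu_{B^n}\to\mu$ along a subsequence.
Lemma~\ref{lem:transfer} gives $B=h(Y,\xi)$ such that the law of $(Y,B)$
is the $(y,b)$-marginal of $\mu$. The $(y,e)$-marginal of $\mu_{B^n}$ does
not depend on $n$, so $e=\phi(y)$ holds $\mu$-a.s. Hence $\mu=\mu_B$.

\emph{The constraints.} The set $F=\bigcap_j\{\Phi_j\ge0\}$ is closed, so
$\mu_B(F)\ge\limsup_n\mu_{B^n}(F)=1$.

\emph{Independence.} For $u\in[0,T]$, put
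\[
p_u(y,b)=(c_uy,\,c_ub),\qquad q_u(y)=(y(T)-y)\1_{[u,T]} .
\]
Give the target path spaces the metric $d_{MZ}$. Both maps are then
continuous, since $J_1$-convergence implies convergence at $T$ and at
almost every time. For bounded continuous $f$ and $g$, the identity
\[
\E\big[f(p_u(Y,B^n))\,g(q_u(Y))\big]=\E f(p_u(Y,B^n))\;\E g(q_u(Y))
\]
therefore passes from $B^n$ to $B$. Thus $p_u(Y,B)$ is independent of
$q_u(Y)$. In other words, $\sigma(Y_s,B_s:\ s<u)$ is independent of
$\cF_{u,T}$. For $t<T$, the pair $(Y^t,B^t)$ is then independent of
$\cF_{u,T}$ for all $u>t$, and hence of $\cF_{t,T}$ by \eqref{eq:rc}. The
case $t=T$ is trivial. So $B\in\cA^w$.

The last two assertions of the theorem follow because $\cP(\cS)$ is
metrizable. \qed

\subsection{Proof of Theorem~\ref{th:iff}}

Part $(ii)$ follows from Theorem~\ref{th:counter}: the continuous function
$J$ has no maximum on $\fM$, so $\fM$ is not compact. In part $(i)$ it
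suffices to construct $\hat B$. Indeed, admissibility and the assumptions
depend only on laws, so Theorems~\ref{th:compact} and~\ref{th:main}$(i)$
give the rest.

The idea is to draw from $\xi$ a forecast of the noise and a plan suited
to it. We follow the plan until the noise departs from the forecast, and
then draw a new plan.

\emph{Forecasts.} Let $\kappa(y)$ be a regular conditional law of $B$
given $Y=y$. From the binary digits of $\xi$, construct a copy $Y'$ of $Y$
and countably many uniform variables, all mutually independent. They are
$\cG_0$-measurable and jointly independent of $Y$. Put
\[
D=Y-Y',\qquad H(t)=Y'+D^t .
\]
The path $H(t)$ follows $Y$ up to $t$ and has the increments of $Y'$
afterwards. Hence $H(t)\sim Y$ and $H(T)=Y$. As $B$ is a weak control, the
conditional law of $B^t$ given $Y$ is a.s.\ a function of $Y^t$. The paths
$H(t)$ and $Y$ have the same law and agree on $[0,t]$. Therefore, a.s.,
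for all rational $t\in[0,T]$,
\begin{equation}\label{eq:agree}
\kappa(H(t))\text{ and }\kappa(Y)\text{ have the same image under }
b\mapsto b^t .
\end{equation}

\emph{Revision times.} Define $\bbg$-stopping times, indexed by the
countable ordinals, by $\tau_0=0$,
\[
\tau_{\alpha+1}=T\wedge\inf\{t>\tau_\alpha:\ D_t\ne D_{\tau_\alpha}\},
\qquad
\tau_\lambda=\sup_{\alpha<\lambda}\tau_\alpha\quad
\text{for limit }\lambda .
\]
By Lemma~\ref{lem:step}, $\tau_{\alpha+1}>\tau_\alpha$ a.s.\ on
$\{\tau_\alpha<T\}$. The numbers $\E\tau_\alpha$ cannot increase strictly
at uncountably many steps, so $\tau_\gamma=T$ a.s.\ for some countable
ordinal $\gamma$. Label the uniform variables as $U_\alpha$,
$\alpha\le\gamma$. The path $H_\alpha:=H(\tau_\alpha)$ is
$\cG_{\tau_\alpha}$-measurable, and a.s.
\begin{equation}\label{eq:agree2}
\kappa(H_\alpha)\text{ and }\kappa(Y)\text{ have the same image under }
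c_{\tau_{\alpha+1}} .
\end{equation}
Indeed, $H_\alpha=Y$ if $\tau_\alpha=T$. Otherwise $H(t)=H_\alpha$ for
$t\in[\tau_\alpha,\tau_{\alpha+1})$, and we let
$t\uparrow\tau_{\alpha+1}$ in \eqref{eq:agree}.

\emph{Plans.} We construct $\cV$-valued variables $A_\alpha$,
$\alpha\le\gamma$, which record the control used before $\tau_\alpha$.
They will satisfy:
\begin{enumerate}
\item[(a)] $A_\alpha$ is $\cG_{\tau_\alpha}$-measurable and is a function
of $Y$, $Y'$ and $(U_\delta)_{\delta<\alpha}$;
\item[(b)] $c_{\tau_\delta}A_\alpha=A_\delta$ a.s.\ for $\delta\le\alpha$;
\item[(c)] the conditional law of $A_\alpha$ given $(Y,Y')$ is the image
of $\kappa(Y)$ under $c_{\tau_\alpha}$.
\end{enumerate}
Start with $A_0=0$, and suppose that $A_\alpha$ is given. On an extension
of the space, let $\tilde\beta$ have conditional law $\kappa(H_\alpha)$
given $(Y,Y')$. By (c) and \eqref{eq:agree2},
\[
(Y,Y',c_{\tau_\alpha}\tilde\beta)\sim(Y,Y',A_\alpha).
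\]
Moreover, $\tilde\beta$ is conditionally independent of $(Y,Y')$ given
$(H_\alpha,\tau_\alpha)$. Its conditional law given the triple on the left
thus depends only on $(H_\alpha,\tau_\alpha,c_{\tau_\alpha}\tilde\beta)$.
By (a), $U_\alpha$ is independent of the triple on the right.
Lemma~\ref{lem:transfer} therefore yields a
$\cG_{\tau_\alpha}$-measurable plan
\[
\beta_\alpha=h_\alpha(H_\alpha,\tau_\alpha,A_\alpha,U_\alpha)
\]
that has conditional law $\kappa(H_\alpha)$ given $(Y,Y')$ and satisfies
$c_{\tau_\alpha}\beta_\alpha=A_\alpha$ a.s. Put
$A_{\alpha+1}=c_{\tau_{\alpha+1}}\beta_\alpha$. Then (a) and (b) are
clear, and (c) is \eqref{eq:agree2}.

For a limit ordinal $\lambda\le\gamma$, take $\alpha_n\uparrow\lambda$. By
(b) and (c), given $(Y,Y')$ the sequence $(A_{\alpha_n})_n$ is distributed
as $(c_{\tau_{\alpha_n}}b)_n$ with $b$ drawn from $\kappa(Y)$. The latter
sequence tends to $c_{\tau_\lambda}b$, and its variations are at most
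$2\,\Var b$. Hence $(A_{\alpha_n})_n$ is a.s.\ a Cauchy sequence with
bounded variations. It converges in $\cV$ by Lemma~\ref{lem:paths}, and
its limit $A_\lambda$ satisfies (a)--(c).

\emph{Conclusion.} Put $\hat B=\beta_\gamma$. Since $H_\gamma=Y$, we have
$(Y,\hat B)\sim(Y,B)$. The variable $\hat B_T$ is $\cG_T$-measurable. For
$t<T$, property (b) gives
\[
\hat B_t=\sum_{\alpha<\gamma}\beta_\alpha(t)\,
\1_{\{\tau_\alpha\le t<\tau_{\alpha+1}\}}\quad\text{a.s.},
\]
and every term of this countable sum is $\cG_t$-measurable. \qed

\subsection{Proof of Proposition~\ref{prop:dense}}

The constraint is given by the upper semicontinuous function $K-\Var b$,
so $\overline\fM\subset\fM^w$ by Theorem~\ref{th:compact}. Conversely, let
$B\in\cA^w$ and $s_j=jT/n$. Let $B^n$ equal $B_{s_j}$ on $[s_j,s_{j+1})$
and $B_T$ at $T$. Then $\Var B^n\le K$ and $B^n\to B$ pathwise in $\cV$.
It remains to show that $\mu_{B^n}\in\fM$.

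As $B$ is a weak control, the conditional law of $B_{s_j}$ given
$(Y,B_{s_0},\dots,B_{s_{j-1}})$ involves $Y$ only through $Y^{s_j}$. Split
$\xi$ into independent uniform variables $U_0,\dots,U_n$. Successive
applications of Lemma~\ref{lem:transfer} give $\cG_{s_j}$-measurable
variables $\beta_j=h_j(Y^{s_j},\beta_0,\dots,\beta_{j-1},U_j)$ with
\[
(Y,\beta_0,\dots,\beta_n)\sim(Y,B_{s_0},\dots,B_{s_n}).
\]
The step process with values $\beta_j$ belongs to $\cA$ and has the same
joint law with $Y$ as $B^n$. \qed

\appendix
\section{Appendix}

\subsection{Standard facts}

We use three classical theorems in the following forms. A tight sequence
of laws on a metric space has a weakly convergent subsequence (Prokhorov,
\cite[Theorem~5.1]{Bi}). If $\mu_n\to\mu$ weakly and $F$ is closed, then
$\mu(F)\ge\limsup_n\mu_n(F)$ (\cite[Theorem~2.1]{Bi}). A Borel map from a
Polish probability space to a separable metric space has continuous
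restrictions to compact sets of probability arbitrarily close to one
(Lusin, \cite[Theorem~17.12]{Ke}).

The next lemma is well known, cf.\ \cite{MZ}.

\begin{lemma}\label{lem:paths}
Under $d_{MZ}$, the c\`adl\`ag paths form a separable space whose Borel
$\sigma$-algebra is generated by the evaluations. The sets
$\{b:\ \Var b\le r\}$ are compact. In particular, $b\mapsto\Var b$ is
lower semicontinuous and $\cV$ is a standard Borel space.
\end{lemma}

\begin{proof}
Step paths with rational values and with jumps at rational times or at $T$
are dense. The distance to a fixed path is a limit of Riemann sums, so it
is measurable with respect to the evaluations. Conversely, $b(T)$ is
continuous in $b$. For $t<T$ and bounded Lipschitz $g$, the value
$g(b(t))=\lim_nn\int_t^{t+1/n}g(b(s))\,ds$ is a limit of continuous
functions of $b$.

By Helly's selection theorem, paths of variation at most $r$ have a
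subsequence that converges pointwise to a function of variation at most
$r$. Replace this function on $[0,T)$ by its right limits. This changes
countably many values and does not increase the variation, so it gives a
$d_{MZ}$-limit in the same set. Finally, $\cV$ is $\sigma$-compact, hence
Borel in its completion.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $(\zeta,\beta)$ be a pair of random elements, with $\beta$ valued in a
standard Borel space. Suppose that the conditional law of $\beta$ given
$\zeta$ depends only on $f(\zeta)$, where $f$ is measurable (for example,
the identity). Then there is a measurable $h$ such that
$(\zeta',h(f(\zeta'),U))\sim(\zeta,\beta)$ whenever $\zeta'\sim\zeta$ and
$U$ is uniform on $[0,1]$ and independent of $\zeta'$.
\end{lemma}

\begin{proof}
For any probability kernel $\nu$ into a standard Borel space, there is a
measurable $h$ such that $h(x,U)$ has law $\nu(x)$ for all $x$
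\cite[Lemma~4.22]{Ka}. Apply this to a regular conditional law of $\beta$
given $f(\zeta)$.
\end{proof}

\subsection{A consequence of the atom condition}

\begin{lemma}\label{lem:step}
Let $Y$ satisfy {\rm(A)}, let $Y'$ be an independent copy of $Y$, and put
$D=Y-Y'$. Almost surely, for every $s<T$ the path $D$ is constant on
$[s,s']$ for some $s'>s$.
\end{lemma}

\begin{proof}
Fix $t<T$ and take $u=u(t)$ from (A). The probability $p$ that $D$ is
constant on $[t,u]$ is positive. Divide $[t,u]$ into $2^n$ equal closed
intervals. Let $p_j$ be the probability that $D$ is constant on the $j$th
one, and let $N_n$ count those on which it is not constant. Independence
of the increments gives $\prod_jp_j=p$, whence
\[
\E N_n=\sum_j(1-p_j)\le-\log p .
\]
As $N_n$ is nondecreasing in $n$, it is a.s.\ bounded. The unions of the
intervals counted by $N_n$ then decrease to a finite set, outside which
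$D$ is locally constant in $[t,u]$. So $D$ is a right-continuous step
function on $[t,u]$.

It remains to cover $[0,T)$ by countably many intervals $[t,u(t))$. By the
Lindel\"of property, countably many of the open intervals $(t,u(t))$ cover
the union of them all. The points $t$ outside this union have pairwise
disjoint intervals $(t,u(t))$, so there are only countably many of them.
\end{proof}

\end{document}
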